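\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title[The g-formula for conditional separable effects]
{A short proof of the g-formula for conditional separable effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Some outcomes exist only for individuals who remain free of a post-treatment
event. Cognitive function one year after a stroke, for instance, can be
measured only in survivors. Stensrud, Robins, Sarvet, Tchetgen Tchetgen and
Young proposed conditional separable effects for such outcomes, and identified
them from a censored two-arm study by a g-formula. Here we give a short,
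self-contained proof of their identification theorem. Given an individual's
entire counterfactual record, the probability of still being observed in a
given arm depends only on the past. This one identity handles confounding and
censoring for every factor of the formula at once. The proof allows arbitrary
covariate distributions, and positivity is needed only to make the formula
well defined.
\end{abstract}

\maketitle

\section{Introduction}

In many trials the outcome is meaningful only for participants who are alive
at the end of follow-up. If treatment changes who survives, the survivors in
the two arms are different kinds of people, and comparing their outcomes does
not measure an effect of treatment.

Stensrud et al.\ \cite{cse}, building on Robins and Richardson \cite{rr},
addressed this problem by imagining two modified treatments, one directed at
the outcome and the other at survival. Their main identification result
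\cite[Theorem 1]{cse} expresses the mean outcome among survivors, under any
combination of the two, through data from a study of the original treatment.
It allows loss to follow-up and time-varying covariates that are affected by
either modified treatment. Here we give a simpler proof of that result.

Section~\ref{sec:contribution} explains where the simplification comes from.
Sections~\ref{sec:data} and~\ref{sec:effects} introduce the data and the
estimand. Section~\ref{sec:id} gives the conditions and the formula, and
reviews related work. Section~\ref{sec:discussion} concludes. The theorem and
its complete proof are in Appendix~\ref{app:proof}. Appendices~\ref{app:pos}
and~\ref{app:ex} clarify the scope of the statement and are not used in the
proof.

\section{Contribution of this work}
\label{sec:contribution}

The proof in \cite{cse} expands a numerator and a denominator into
counterfactual conditional probabilities, and changes their treatment labels by
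a lemma of \cite{gen}. Each of four kinds of factor is then turned into an
observed quantity by a further iteration over time. A round of this iteration
writes the factor as a ratio, inserts one censoring indicator above and below,
recombines the ratio, and replaces one interval of counterfactual variables by
observed ones. Every round appeals to positivity.

We remove these iterations by conditioning in the opposite direction. Instead
of conditioning the counterfactual record on being observed, we condition being
observed on the counterfactual record. The result is an explicit product that
involves only the past, so selection does not change the distribution of the
next variable given the past. The four kinds of factor become one case, and the
numerator and denominator are two integrals of one measure. We never divide by
the probability of a history, so there are no positivity checks along the way
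and continuous covariates need no extra argument. No earlier identification
result is used.

\section{Observed Data}
\label{sec:data}

We use the notation of \cite{cse}. The variables are, in temporal order,
\[
L_0,\ A,\ C_1,D_1,L_1,\ \dots,\ C_K,D_K,L_K,\ C_{K+1},D_{K+1},Y .
\]
Here $A\in\{0,1\}$ is the treatment, each level having positive probability,
and $L_k$ is a vector of covariates. The nondecreasing indicators $C_k$ and
$D_k$ record censoring and the post-treatment event (say, death) by interval
$k$, with $C_0=D_0=0$. The real outcome $Y$ belongs to interval $K+1$ and
matters only if $D_{K+1}=0$. Variables that are undefined or unobserved take a
placeholder value. We write $\ol L_k=(L_0,\dots,L_k)$ and
$\underline L_k=(L_k,\dots,L_K)$, and similarly for $D$.

For $k\ge1$, split $L_k$ into two blocks $(L_{A_D,k},L_{A_Y,k})$, either of
which may be empty. List everything except treatment and censoring as one
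\emph{record},
\[
X=(X_0,\dots,X_m)
=(L_0,\ D_1,L_{A_D,1},L_{A_Y,1},\ \dots,\ D_K,L_{A_D,K},L_{A_Y,K},\ D_{K+1},Y),
\]
and let $H_j=(X_0,\dots,X_{j-1})$ be the history of entry $j$. A history or
record is \emph{event-free} if all its $D$ entries are $0$.

\section{The Conditional Separable Effects and Modified Treatments}
\label{sec:effects}

Let $A_Y$ and $A_D$ be binary modified treatments. Write $X^a$ for the record
under assignment to $A=a$, and $X^{a_Y,a_D}$ for the record under assignment to
$A_Y=a_Y$ and $A_D=a_D$. All counterfactuals refer to the elimination of
censoring, and we suppress the superscript $\ol c=0$. They share the baseline
entry $L_0$. The target is
\[
\psi(a_Y,a_D)=\E\big(Y^{a_Y,a_D}\mid D^{a_Y,a_D}_{K+1}=0\big),
\]
which we assume exists. Under $A_Y$ partial isolation, meaning that $A_Y$ has
no effect on any $D_k$, the difference $\psi(1,a_D)-\psi(0,a_D)$ is the
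conditional separable effect. We do not assume isolation.

The modified treatment assumption of \cite{cse} enters, as it does there,
through the statement that setting both modified treatments to $a$ reproduces
treatment $a$:
\begin{equation}\label{eq:mod}
X^{a_Y=a,\,a_D=a}=X^{a},\qquad a\in\{0,1\}.
\end{equation}
Equality in distribution suffices for our proof.

\section{Identifiability conditions}
\label{sec:id}

The following are the conditions of \cite[Appendix A]{cse}, for $a\in\{0,1\}$
and $k\in\{0,\dots,K\}$.

\begin{enumerate}
\item[1.] Exchangeability:
\begin{align}
&X^a\indep A\mid L_0,\label{eq:e1}\\
&(Y^a,\underline D^a_{k+1},\underline L^a_{k+1})\indep C_{k+1}
 \mid \ol L_k,\ C_k=D_k=0,\ A.\label{eq:e2}
\end{align}

\item[2.] Positivity: almost surely on the respective conditioning events,
\begin{align}
&\Pr(A=a\mid L_0)>0,\label{eq:p1}\\
&\Pr(A=a\mid \ol L_k,\ C_{k+1}=D_{k+1}=0)>0,\label{eq:p2}\\
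&\Pr(C_{k+1}=0\mid \ol L_k,\ C_k=D_k=0,\ A=a)>0.\label{eq:p3}
\end{align}

\item[3.] Consistency:
\begin{equation}\label{eq:cons}
\text{if $A=a$ and $C_{k+1}=0$, then $X$ and $X^a$ agree through interval $k+1$.}
\end{equation}

\item[4.] Dismissible component conditions. Let $G$ be the uncensored trial
that randomizes $(A_Y,A_D)$ to all four values, so that the record in arm
$(a_Y,a_D)$ is distributed as $X^{a_Y,a_D}$. Attach a modified treatment to
each entry $j\ge1$ by
\[
(A_{(j)},a_{(j)})=
\begin{cases}
(A_D,a_D)&\text{if $X_j$ is some $D_k$ or $L_{A_D,k}$},\\
(A_Y,a_Y)&\text{if $X_j$ is $Y$ or some $L_{A_Y,k}$}.
\end{cases}
\]
At event-free histories, we require
\begin{equation}\label{eq:dis}
X_j(G)\indep \big(A_Y(G),A_D(G)\big)\mid A_{(j)}(G),\,H_j(G),
\qquad j=1,\dots,m.
\end{equation}
Written out for the four kinds of entry, these are exactly the four
dismissible component conditions of \cite[Appendix A]{cse}.
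\end{enumerate}

For an entry $X_j$ in interval $k+1$ and an event-free history $h$, let
\[
p_j(B\mid h,a)=\Pr(X_j\in B\mid H_j=h,\ A=a,\ C_{k+1}=0).
\]
The g-formula reads each entry from the arm attached to it. It is
\begin{equation}\label{eq:g}
\nu(a_Y,a_D)=\frac{\int x_m\,\gamma(dx)}{\int\gamma(dx)},\qquad
\gamma(dx)=P_{L_0}(dx_0)\prod_{j=1}^m p_j(dx_j\mid h_j,a_{(j)}),
\end{equation}
where $\gamma$ is restricted to event-free records and $P_{L_0}$ is the
distribution of $L_0$. With discrete covariates, \eqref{eq:g} is the expression
in \cite[Theorem 1]{cse},
\[
\nu(a_Y,a_D)=
\frac{\sum_{\ol l_K}\E(Y\mid \ol l_K,\,C_{K+1}=D_{K+1}=0,\,A=a_Y)\,g(\ol l_K)}
     {\sum_{\ol l_K}g(\ol l_K)},
\]
where
\begin{align*}
g(\ol l_K)={}&\Pr(l_0)\prod_{s=0}^K
   \Pr(D_{s+1}=0\mid \ol l_s,\,C_{s+1}=D_s=0,\,A=a_D)\\
&\times\prod_{s=1}^K\Pr(l_{A_D,s}\mid \ol l_{s-1},\,C_s=D_s=0,\,A=a_D)\\
&\times\prod_{s=1}^K
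   \Pr(l_{A_Y,s}\mid l_{A_D,s},\,\ol l_{s-1},\,C_s=D_s=0,\,A=a_Y).
\end{align*}

The data determine $p_j$ only outside a null set of histories, and any way of
filling it in is called a \emph{version}. The formula is \emph{well defined} if
all versions give the same value. Theorem~\ref{thm} in Appendix~\ref{app:proof}
shows that it then equals $\psi(a_Y,a_D)$. If censoring is absent,
$A\indep L_0$ and every $L_{A_Y,k}$ is empty, it reduces to
\begin{equation}\label{eq:red}
\E\big\{\E(Y\mid \ol L_K,\,D_{K+1}=0,\,A=a_Y)\ \big|\ D_{K+1}=0,\,A=a_D\big\},
\end{equation}
which is formula (12) in the main text of \cite{cse}.

\subsection{Relation to the original statement}
\label{sec:reading}

We have made three points explicit. Appendix~\ref{app:ex} shows that the
statement would be false without any one of them.

First, identification by a formula presupposes that the formula is well
defined. Conditions \eqref{eq:p1}--\eqref{eq:p3} guarantee this in the setting
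of the main text of \cite{cse}, and for any partition if no history makes the
event certain (Appendix~\ref{app:pos}). They do not guarantee it in every case.

Second, \eqref{eq:mod} includes the measured covariates. The proof in
\cite{cse} applies it to them, and Zhao et al.\ \cite[Assumption 3]{zhao} state
it in this form.

Third, \cite{cse} describes the reduction to \eqref{eq:red} as the case of
$A_Y$ partial isolation. This refers to the dismissible component conditions
(9)--(11) of its main text, which are \eqref{eq:dis} with every $L_{A_Y,k}$
empty.

There are also two notational differences. We write the baseline factor as the
marginal distribution of $L_0$. This equals the printed $s=0$ factor when
$A\indep L_0$, and remains correct otherwise. We also condition the factor for
$D_{s+1}$ on $C_{s+1}=0$ in the denominator, as \cite{cse} does in the
numerator.

\subsection{Related works on identification by the g-formula}

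The g-formula is due to Robins \cite{robins86}. Factorizing a counterfactual
distribution and reading each factor from a suitable arm is the strategy of
\cite{cse,rr,gen}, and we keep it. Gonz\'alez-P\'erez et al.\ \cite{sustained}
give an analogous formula for sustained treatments. Robins et al.\ \cite{rrs}
and Malinsky et al.\ \cite{malinsky} obtain formulas of this type from general
identification theorems for expanded causal graphs. Those derivations assume a
graphical causal model and rest on the general theorems, whereas ours starts
from the conditions above.

The ideas in our treatment of censoring are also classical. The product for the
probability of being observed underlies inverse probability weighting
\cite{rrz}; see Nabi et al.\ \cite{nabi} for its connection with the g-formula.
Its consequence for the next variable parallels the available-case
characterization of missingness at random by Molenberghs et al.\ \cite{acmv},
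and is a form of what Dawid and Didelez \cite{dd} call stability. Gill and
Robins \cite{gr} distinguished the correctness of a g-formula from its
independence of versions. Our contribution is the short proof that these ideas
give for the theorem of \cite{cse}.

\section{Discussion}
\label{sec:discussion}

Each assumption has one role in the proof. The dismissible component conditions
give every entry a conditional distribution that depends on just one modified
treatment. The modified treatment assumption finds that distribution under the
original treatment. Exchangeability and consistency show that it is unchanged
among those who are observed. Positivity concerns only whether the data contain
the histories at which it is needed.

The argument identifies the joint distribution of covariates and outcome among
the event-free, so it applies to quantiles as well as means.

\appendix

\section{Proof of the identification formula}
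\label{app:proof}

\begin{theorem}\label{thm}
Assume the modified treatment condition \eqref{eq:mod}, exchangeability
\eqref{eq:e1}--\eqref{eq:e2}, consistency \eqref{eq:cons} and the dismissible
component conditions \eqref{eq:dis}. Then there are versions of
$p_1,\dots,p_m$ for which $\gamma$ is the distribution of $X^{a_Y,a_D}$
restricted to event-free records. In particular,
\[
\E\big(Y^{a_Y,a_D}\mid D^{a_Y,a_D}_{K+1}=0\big)=\nu(a_Y,a_D)
\]
whenever the g-formula \eqref{eq:g} is well defined. The formula reduces to
\eqref{eq:red} if there is no censoring, $A\indep L_0$ and every $L_{A_Y,k}$ is
empty.
\end{theorem}

\begin{proof}
Let $q_j(\cdot\mid h,a)$ be the distribution of $X_j(G)$ given $H_j(G)=h$ and
$A_{(j)}(G)=a$. By \eqref{eq:dis}, in each of the four arms and at almost every
event-free $h$,
\begin{equation}\label{eq:q}
\Pr\big(X_j^{a_Y,a_D}\in B\mid H_j^{a_Y,a_D}=h\big)=q_j(B\mid h,a_{(j)}).
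\end{equation}
By the chain rule, the distribution of $X^{a_Y,a_D}$ on event-free records is
therefore $P_{L_0}(dx_0)\prod_j q_j(dx_j\mid h_j,a_{(j)})$. So it suffices to
show that $q_j$ is a version of $p_j$.

Fix $a$ and an entry $X_j$ in interval $k+1$, and let
$S=\{A=a,\ C_1=\dots=C_{k+1}=0\}$. Apply the chain rule to
$A,C_1,\dots,C_{k+1}$ given the whole record $X^a$. On $\{D_k^a=0\}$ this gives
\begin{equation}\label{eq:key}
\Pr(S\mid X^a)=\Pr(A=a\mid L_0)\prod_{s=0}^{k}\lambda_s(\ol L{}^a_s),
\end{equation}
where
$\lambda_s(\ol l_s)=\Pr(C_{s+1}=0\mid \ol L_s=\ol l_s,\,C_s=D_s=0,\,A=a)$.
Indeed, the first factor comes from \eqref{eq:e1}. For the factor indexed by
$s$, we condition on $A=a$ and $C_s=0$. By \eqref{eq:cons}, $X^a$ then consists
of the observed past, $\ol L_s$ and $\ol D_s=0$, together with the
counterfactual future. By \eqref{eq:e2}, the future can be dropped.

The right side of \eqref{eq:key} is a function $w(H_j^a)$ of the history alone,
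because $H_j^a$ contains $\ol L{}_k^a$. Hence, for measurable $B$ and any
measurable set $F$ of event-free histories,
\begin{align*}
\Pr(S,\ H_j\in F,\ X_j\in B)
&=\E\big[w(H_j^a)\,I(H_j^a\in F)\,I(X_j^a\in B)\big]\\
&=\E\big[w(H_j^a)\,I(H_j^a\in F)\,q_j(B\mid H_j^a,a)\big]\\
&=\E\big[I(S)\,I(H_j\in F)\,q_j(B\mid H_j,a)\big].
\end{align*}
The first and third equalities use \eqref{eq:cons} and \eqref{eq:key}. The
second uses \eqref{eq:mod} and \eqref{eq:q} with $a_Y=a_D=a$. The resulting
identity is the definition of $q_j$ being a version of $p_j$.

Finally, in the special case, all factors of $\gamma$ before the outcome come
from arm $a_D$, including $P_{L_0}$ because $A\indep L_0$. Their product is
$\Pr(\ol L_K\in\cdot\,,\,D_{K+1}=0\mid A=a_D)$, which turns \eqref{eq:g} into
\eqref{eq:red}.
\end{proof}

\section{When positivity implies a well-defined formula}
\label{app:pos}

\begin{lemma}\label{lem}
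Assume \eqref{eq:p1}--\eqref{eq:p3} and one of the following:
\begin{enumerate}
\item[(i)] every $L_{A_Y,k}$ is empty;
\item[(ii)] $\Pr(D_{k+1}=0\mid \ol L_k,\,C_{k+1}=D_k=0,\,A=a)>0$ almost surely,
for all $k$ and $a$.
\end{enumerate}
Then $\gamma$ does not depend on the versions of $p_1,\dots,p_m$.
\end{lemma}

\begin{proof}
Delete empty entries from the record, and restrict all measures to event-free
histories. Let $\gamma_j$ be the product of the factors of $\gamma$ that
precede entry $j$. For $X_j$ in interval $k+1$, let
$\mu_j^a=\Pr(H_j\in\cdot\,,\,A=a,\,C_{k+1}=0)$. Versions of $p_j(\cdot\mid h,a)$
agree for $\mu_j^a$-almost every $h$, so it suffices to prove
$\gamma_j\ll\mu_j^{a_{(j)}}$ for all $j$.

For $j=1$ this follows from \eqref{eq:p1} and \eqref{eq:p3}. If it holds for
$j<m$, multiplying both measures by $p_j$ gives
$\gamma_{j+1}\ll\mu_{j+1}^{a_{(j)}}$, where \eqref{eq:p3} is used if entry $j+1$
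starts a new interval. It remains to check that $\mu_{j+1}^0$ and $\mu_{j+1}^1$
have the same null sets whenever the attached treatment changes.

Under (i) it changes only at $Y$, where the claim is \eqref{eq:p2} with $k=K$.
Under (ii) and \eqref{eq:p3}, the measures $\Pr(\ol L_k\in\cdot\,,\,A=a,\,E)$
have the same null sets for the three events
\[
E=\{C_k=D_k=0\},\qquad \{C_{k+1}=D_k=0\},\qquad \{C_{k+1}=D_{k+1}=0\}.
\]
By \eqref{eq:p2}, the null sets for the third event do not depend on $a$. Each
$\mu_j^a$ is one of these measures or a marginal of one, so its null sets do
not depend on $a$ either.
\end{proof}

\section{Examples on the scope of the statement}
\label{app:ex}

The examples correspond to the three points in Section~\ref{sec:reading}. In
each, $K=1$, $L_0$ is constant, $A$ is an independent fair coin, nobody is
censored and $D_1=0$. Conditions \eqref{eq:e1}--\eqref{eq:dis} hold in all
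three. In the first and third, $X^a$ is defined by \eqref{eq:mod}.

\begin{example}[The formula must be well defined]
Let $U$ be Bernoulli with mean $1/2$, and let $\theta\in\mathbb R$. In arm
$(a_Y,a_D)$ set
\[
L_1=L_{A_Y,1}=a_YU,\qquad D_2=a_DL_1,\qquad Y=\theta L_1\ \text{ if }D_2=0.
\]
In both observed arms there are survivors, and all of them have $L_1=Y=0$. Thus
\eqref{eq:p2} holds, and the observed distribution does not depend on $\theta$.
But $\psi(1,0)=\theta/2$, so no formula identifies it.
\end{example}

\begin{example}[Condition \eqref{eq:mod} must include the covariates]
Let $U$ be Bernoulli with mean $1/3$, and let $D_2=0$ and $Y=U$ under every
assignment. Take $L_1=L_{A_D,1}$, equal to $U$ in all four arms of $G$ and
under $a=1$, but equal to $1-U$ under $a=0$. Then \eqref{eq:mod} holds for $Y$
and $D$, and $L_1$ causes neither. The formula is well defined, yet
$\nu(1,0)=2/3$ and $\psi(1,0)=1/3$.
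\end{example}

\begin{example}[The reduction depends on the partition]
Let $D_2=0$ and $Y=L_1=L_{A_Y,1}$, where $L_1$ is Bernoulli with mean
$(1+a_Y)/3$ in arm $(a_Y,a_D)$. Nobody has the event, so $A_Y$ partial
isolation holds. Here $\psi(1,0)=\nu(1,0)=2/3$, whereas \eqref{eq:red} equals
$1/3$.
\end{example}

\end{document}
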